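\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs,enumitem,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\ft}{^{\mathrm{ft}}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Partial heteroscedastic deconvolution with unknown error laws:\\ each replicate doubles the resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study nonparametric regression on one exact covariate and one covariate measured $k$ times with error. Every subject has its own unknown symmetric error law, which may be related in any way to its true covariates. We prove that $k$ replicates determine exactly $2^k$ moment conditions on the regression function, so that no fixed number of replicates identifies it. We then find the minimax rate for all $k$ and all sample sizes $n$, assuming only an error moment of arbitrarily small order. For smoothness $\beta$, not knowing the error laws adds a term of order $4^{-\beta k}$ to the squared risk. Hence about $\log_2\log n$ replicates are necessary and sufficient to match the minimax rate with known laws. The same number is necessary and sufficient for algebraic rates when the regression function is entire.
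\end{abstract}

\section{Introduction}

Regression studies often combine covariates that are recorded exactly, such as age, with covariates that are recorded with error, such as blood pressure. When the errors share one known distribution, the optimal rates go back to Fan and Truong \cite{FT93}. Delaigle and Meister \cite{DM07,DM08} let the distribution change from one observation to the next. Thiam \cite{T26} carried their approach over to regression with an additional exact covariate, and left open the case of unknown error densities.

In \cite{T26} every error density is known, and the true covariate has the same distribution whichever error density applies. The usual reasons for heteroscedasticity put both assumptions in doubt. Laboratories with different instruments also serve different populations, and subjects whose readings fluctuate more may also have higher true values. We drop both assumptions and suppose instead that the measurement is repeated:
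\begin{equation}\label{model}
Y_j=r(X_j,T_j)+\varepsilon_j,\qquad W_{jl}=T_j+U_{jl},\qquad j\le n,\quad l\le k.
\end{equation}
We observe $X_j$, $Y_j$ and $W_j=(W_{j1},\dots,W_{jk})$. The errors of subject $j$ are drawn from an unobserved symmetric law $\nu_j$. This law may be random, and its relation to $(X_j,T_j)$ is unrestricted. How many replicates are needed?

Earlier answers are of two kinds. With more structure, a fixed number suffices. Two are enough when the errors are independent of $T$ \cite{DM08,CGL25} or are normal with unknown variances \cite{MS11}. Three are enough, under injectivity conditions, when the error law is a function of $T$ \cite{HS08}. When every subject has an arbitrary law, the known guarantees improve only polynomially in $k$. The corrections of Jochmans and Weidner \cite{JW} leave a bias of order $k^{-2}$ in the distribution function of $T$. For errors that are merely centred, the binomial model shows that only $k$ moments of $T$ can be recovered, and the resolution is at best $1/k$ \cite{TKV17,VKVK19,RC26}.

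We show that symmetry changes this resolution to $2^{-k}$, and that nothing better is possible. The gain does not come from averaging: it holds even for Cauchy errors.

The estimator rests on one identity. Fix the point of interest $(x_0,t_0)$, drop the index $j$, and write $\Eb_*$ for expectation given $(X,T,Y,\nu)$. Let $g\le k$ and $0<\eta\le1$. Every odd integer $s$ with $|s|<2^g$ has a unique representation $s=\sum_{l\le g}\epsilon_l(s)2^{l-1}$ with $\epsilon_l(s)=\pm1$. Since the characteristic function $\nu\ft$ is even,
\begin{equation}\label{key}
Z_s=\exp\Big\{i\eta\sum_{l\le g}\epsilon_l(s)2^{l-1}(W_l-t_0)\Big\}
\quad\text{satisfies}\quad
\Eb_*Z_s=e^{is\eta(T-t_0)}\prod_{l\le g}\nu\ft(2^{l-1}\eta).
\end{equation}
The unknown product is the same for all $2^g$ frequencies, so it merely weights the subject. For $0\le d<2^g$, expand $\cos^{2^g-1-d}\theta\,\sin^d\theta=\sum_sc_{d,s}e^{is\theta}$ and define the real statistic $B_d=(4\eta)^{-d}\sum_sc_{d,s}Z_s$. Then
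\begin{equation}\label{block}
\Eb_*B_d=wz^d,\qquad z=\frac{\tan\{\eta(T-t_0)\}}{4\eta},\qquad
w=\cos^{2^g-1}\{\eta(T-t_0)\}\prod_{l\le g}\nu\ft(2^{l-1}\eta).
\end{equation}

We use these statistics in a local polynomial fit of degree $p$ and bandwidth $1/m$, with $m$ odd. Put $D=(2p+4)m$, suppose that $D<2^k$, and let
\[
L_m(z)=\Big\{\frac{\sin(m\arcsin z)}{mz}\Big\}^{2p+4},\qquad
Q_s(z)=(mz)^sL_m(z)=\sum_{d\le D}q_{s,d}z^d,\qquad 0\le s\le 2p .
\]
Here $L_m$ is a polynomial kernel of Jackson type. Take the smallest $g$ for which $K=\lfloor k/g\rfloor$ satisfies $\lceil K/2\rceil(2^g-1)\ge D$; note that $g=k$ qualifies. Set $G=\min(D,\lceil K/2\rceil)$ and $\eta=c_02^{-g}$, where $c_0$ is the constant of Lemma~\ref{weights}. Write each $d\le D$ as $d_1+\dots+d_G$ with $0\le d_u<2^g$, and define
\begin{equation}\label{P}
P_s(b_0,\dots,b_{2^g-1})=\sum_{u=0}^{G-1}\binom{G+u-1}{u}(1-b_0)^u\;\sum_{d\le D}q_{s,d}\,b_{d_1}\cdots b_{d_G}.
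\end{equation}
Its degree is at most $2G-1\le K$. Compute the vector $(B_d)_d$ on each of $K$ disjoint blocks of $g$ replicates. Let $Q_s^*(W)$ be the U-statistic of $P_s$: in each monomial, take the factors from distinct blocks and average over all such choices. For multi-indices $\alpha,\alpha'\in\mathbb N^2$ of length at most $p$, and with $\xi_j=m(X_j-x_0)$, put
\begin{equation}\label{estim}
\widehat S_{\alpha\alpha'}=\frac{m^2}{n}\sum_{|\xi_j|\le1}\xi_j^{\alpha_1+\alpha_1'}Q^*_{\alpha_2+\alpha_2'}(W_j),\qquad
\widehat v_\alpha=\frac{m^2}{n}\sum_{|\xi_j|\le1}Y_j\,\xi_j^{\alpha_1}Q^*_{\alpha_2}(W_j).
\end{equation}
The estimator $\widehat r_n(x_0,t_0)$ is the $(0,0)$ coordinate of $\widehat S^{-1}\widehat v$, clipped to $[-M,M]$ for the constant $M$ below. It is zero if $\widehat S$ is singular.

Several ingredients have precedents. Identity \eqref{key} extends the observation, used in \cite{DM08}, that $U_1+U_2$ and $U_1-U_2$ have the same law. Buzas \cite{B97} exploited a common unknown factor in estimating equations, and the $2^k$ sign changes underlie Hartigan's confidence intervals for a centre of symmetry \cite{H69}. Unbiased estimation of the local normal equations is due to Delaigle, Fan and Carroll \cite{DFC09}. Unbiased estimation of polynomials drives \cite{TKV17,VKVK19,RC26}, and our lower bound for normal errors is a moment-matching argument as in \cite{CL11}. To our knowledge, the exponential law and the constructions that show it to be exact are new.

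Section~\ref{results} states the assumptions and the theorems. Section~\ref{numeric} gives numerical illustrations, and Section~\ref{proofs} contains the proofs.

\section{Assumptions and main results}\label{results}

Fix $M\ge2$. The subjects are independent, and each satisfies the following conditions.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} Given $(X_j,T_j,Y_j,\nu_j)$, the errors $U_{j1},\dots,U_{jk}$ are independent with law $\nu_j$, which is symmetric about $0$.
\item\label{A2} $\Eb(\varepsilon_j\mid X_j,T_j,\nu_j)=0$ and $\Eb(Y_j^2\mid X_j,T_j,\nu_j)\le M$.
\item\label{A3} $(X_j,T_j)$ has a density $f$ supported in $[0,1]^2$.
\end{enumerate}
A deterministic array of symmetric error laws is a special case. The $\nu_j$ need not have densities, their characteristic functions may vanish, and $X$ may depend on $T$. Our first result describes what the data can determine.

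\begin{theorem}\label{ident}
Under \ref{A1}--\ref{A3}, the law of $(X,Y,W)$ determines $\Eb\{\psi(X,Y)T^d\}$ for every integrable $\psi$ and every $d<2^k$. Moreover, let $f$ be a density on $[0,1]^2$, and let $r,r'$ be measurable and bounded by $1$. The following are equivalent.
\begin{enumerate}
\item There are two models satisfying \ref{A1}--\ref{A3}, with design density $f$ and regression functions $r$ and $r'$, under which the observations have the same law.
\item For almost every $x$,
\begin{equation}\label{orth}
\int_0^1\{r(x,t)-r'(x,t)\}\,t^df(x,t)\,dt=0,\qquad d=0,1,\dots,2^k-1 .
\end{equation}
\end{enumerate}
\end{theorem}

For the rates, fix $(x_0,t_0)\in(1/4,3/4)^2$, $\kappa>0$, $\beta>0$ and $\rho\ge2$, and let $p=\lceil\beta\rceil-1$.
\begin{enumerate}[label=(\textbf{B\arabic*})]
\item\label{B1} $f\le M$ everywhere and $f\ge1/M$ on $[1/4,3/4]^2$.
\item\label{B2} $\int|u|^\kappa\,\nu_j(du)\le M$ almost surely.
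\item\label{B3} On $[0,1]^2$, the derivatives of $r$ up to order $p$ are bounded by $M$, and those of order $p$ are $(\beta-p)$-H\"older with constant $M$.
\item\label{B4} $r$ extends to an entire function with $|r(x,t)|\le M\exp\{M(|x|+|t|)^\rho\}$ on $\mathbb C^2$.
\end{enumerate}
No smoothness of $f$ is required, and $\kappa<1$ admits errors without a mean. Let $\mathcal F$ be the class of models satisfying \ref{A1}--\ref{A3} and \ref{B1}--\ref{B3}. Let $\mathcal F_E$ be the same class with \ref{B4} in place of \ref{B3}. Define
\[
\mathcal R_{n,k}(\mathcal F)=\inf_{\widetilde r}\sup_{\mathcal F}\Eb|\widetilde r-r(x_0,t_0)|^2 .
\]
Let $\mathcal R^*_{n,k}(\mathcal F)$ be the same quantity when the estimator is also given $\nu_1,\dots,\nu_n$. From now on $c$, $C$ and the constants implied by $\asymp$ are positive and depend only on $M,\kappa,\beta,\rho,x_0,t_0$.

\begin{theorem}\label{rate}
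For $n\ge2$ and $k\ge1$, let $a=a_{n,k}\ge1$ be the solution of
\begin{equation}\label{an}
a^{2\beta+2}(1+a/k)^a=n .
\end{equation}
Then, uniformly in $n$ and $k$,
\[
\mathcal R^*_{n,k}(\mathcal F)\asymp a^{-2\beta},\qquad
\mathcal R_{n,k}(\mathcal F)\asymp a^{-2\beta}+4^{-\beta k}.
\]
The second rate is attained by \eqref{estim} when $m$ is the largest odd integer not exceeding $c_1\min(a,2^k)$, for a small constant $c_1$. If there is no such positive integer, take $\widehat r_n=0$.
\end{theorem}

Solving \eqref{an} gives, for any fixed $\zeta<1/(\beta+1)$,
\[
a\asymp\begin{cases}
\log n/\log(2+k^{-1}\log n),& k\le\log n,\\
\sqrt{k\log n},& \log n\le k\le n^{\zeta},\\
n^{1/(2\beta+2)},& k\ge n^{1/(\beta+1)}.
\end{cases}
\]
Thus uniformly consistent estimation is possible exactly when $k\to\infty$ as well as $n\to\infty$. The two risks have the same order if and only if
\begin{equation}\label{critical}
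k\ge\log_2\frac{\log n}{\log\log n}-O(1).
\end{equation}
The two regression functions simulated in \cite{T26} are entire. For such functions the same threshold decides whether algebraic rates are possible.

\begin{theorem}\label{entire}
For $n\ge2$ and $k\ge1$, let $L=\min(k2^k,\log n)$. Then
\[
ce^{-CL}\le\mathcal R_{n,k}(\mathcal F_E)\le Ce^{-cL}.
\]
In particular, the risk is bounded by a negative power of $n$ if and only if \eqref{critical} holds.
\end{theorem}

The lower bounds of Theorems~\ref{rate} and \ref{entire} hold already for identically distributed subjects, a binary response, and $X$ independent of $T$.

\section{Numerical illustrations}\label{numeric}

Both sides of Theorem~\ref{ident} can be seen by hand for $k=2$. If $\nu$ has a third moment, then
\[
\Eb_*(3W_1^2W_2-W_1^3)/2=T^3,
\]
so two replicates give three moments. In the other direction, take independent fair $0$--$1$ variables $I_0,\dots,I_3$ and set
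\[
T=I_0+I_1+I_2+I_3,\qquad W_1=2(I_1+I_3),\qquad W_2=2(I_2+I_3).
\]
Given $T$, the law of $(W_1-T,W_2-T)$ is invariant under a change of either sign. Yet neither replicate involves $I_0$, so the parity of $T$ is independent of the data. These errors do not yet satisfy \ref{A1}; Lemma~\ref{mixture} supplies the missing conditional independence.

Table~\ref{tab} lists some values computed from the formulas. The third row follows by applying Theorem~\ref{ident} to the normal equations of a polynomial regression, with $f$ unknown. The last row ignores the constants in Theorem~\ref{rate} and is only indicative.

\begin{table}[htb]\centering\small
\begin{tabular}{lccccc}
\toprule
$k$&1&2&3&4&5\\
\midrule
Highest identified moment, centred errors&1&2&3&4&5\\
Highest identified moment, symmetric errors&1&3&7&15&31\\
Degree in $t$ identified by least squares&0&1&3&7&15\\
$n$ at which $a=2^k$, for $\beta=1$&144&$2\cdot10^4$&$10^8$&$10^{16}$&$7\cdot10^{33}$\\
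\bottomrule
\end{tabular}
\caption{What $k$ replicates provide.}\label{tab}
\end{table}

\subsection*{Conclusion}
For symmetric errors, about $\log_2\log n$ replicates replace, in the minimax sense, the knowledge of all $n$ error laws. Three questions remain. The tuning constants depend on the class, and we have not studied their choice or the finite-sample behaviour of the estimator. Our least favourable errors can have moments of any prescribed order but are unbounded, so sharpness for bounded errors is not settled. Finally, faster rates may be possible for ordinary smooth errors.

\section{Proofs}\label{proofs}

Throughout, $N=2^k$ and $\one=(1,\dots,1)\in\R^k$. Lemmas~\ref{weights} and \ref{variance} concern the estimator, and Lemmas~\ref{mixture} and \ref{hidden} construct indistinguishable models.

\begin{lemma}\label{weights}
For $t_0\in[0,1]$ we have $|B_d|\le(4\eta)^{-d}$, $|w|\le1$ and $|z|\le1/2$. Under \ref{B2} there is $c_0\in(0,1/2]$ such that $\nu\ft\ge1/2$ on $[-c_0,c_0]$, and $w\ge1/2$ whenever $\eta=c_02^{-g}$.
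\end{lemma}

\subsection*{Proof of Lemma \ref{weights}}
The first bounds follow from $\sum_s|c_{d,s}|\le1$ and $\tan\eta\le2\eta$. With $\kappa'=\min(\kappa,1)$, condition \ref{B2} gives $0\le1-\nu\ft(v)\le2M|v|^{\kappa'}$. For small $c_0$ all the factors of $w$ therefore lie in $[0,1]$, and
\[
1-w\le2^g\eta^2+2M\sum_{l\le g}(2^{l-1}\eta)^{\kappa'}\le c_0^2+Cc_0^{\kappa'}\le1/2 .\tag*{$\square$}
\]

\begin{lemma}\label{variance}
Assume \ref{A1}, \ref{A3}, \ref{B2} and $D<2^k$. There is a polynomial $\Pi$, with $1/2\le\Pi(w)\le1$, such that for $0\le s\le2p$
\[
\Eb_*Q_s^*=\Pi(w)Q_s(z),\qquad \Eb_*(Q_s^*)^2\le C(1+m/k)^{Cm}(1+m|z|)^{-2}.
\]
\end{lemma}

\subsection*{Proof of Lemma \ref{variance}}
The blocks are conditionally independent with mean $\mathbf b=(w,wz,wz^2,\dots)$. Hence $\Eb_*Q_s^*=P_s(\mathbf b)=\Pi(w)Q_s(z)$, where
\begin{equation}\label{majority}
\Pi(y)=y^G\sum_{u<G}\binom{G+u-1}{u}(1-y)^u=\sum_{u\ge G}\binom{2G-1}{u}y^u(1-y)^{2G-1-u}.
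\end{equation}
Both expressions are the probability of at least $G$ successes in $2G-1$ trials with success probability $y$. So $\Pi(w)\in[1/2,1]$.

We have $|\sin y|\le\min(1,|y|)e^{|\Im y|}$. On the complex disc $|y|\le3/4$, the function $\arcsin$ is Lipschitz and is real at real points. On this disc, therefore,
\begin{equation}\label{kernel}
|L_m(y)|\le C(1+m|y|)^{-2p-4}e^{Cm|\Im y|},\qquad |Q_s(y)|\le C(1+m|y|)^{-4}e^{Cm|\Im y|}.
\end{equation}
Cauchy's inequalities give $\sum_d|q_{s,d}|\le C^D$. By \eqref{P} and Lemma~\ref{weights},
\begin{equation}\label{crude}
|Q_s^*|\le8^GC^D(2^g/c_0)^D\le(C2^g)^D .
\end{equation}

Suppose first that $g\ge2$. Minimality of $g$ gives $D/k>1/2$ and $(2^{g-1}-1)/(g-1)<4D/k$. Thus $2^g\le C(D/k)^2$, and \eqref{crude} yields
\[
(1+m)|Q_s^*|\le(1+D/k)^{CD}\le(1+m/k)^{Cm},
\]
which suffices.

Suppose now that $g=1$. Then $K=k$, $G=D\le k$ and $P_s(b_0,b_1)=\Pi(b_0)Q_s(b_1/b_0)$. Let $V_1,\dots,V_k$ be the block vectors minus $\mathbf b$. They are centred and bounded by $C$. Hoeffding's decomposition reads
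\[
Q_s^*=\sum_{u=0}^{2D-1}\frac1{u!}\binom ku^{-1}\sum_{l_1<\dots<l_u}P_s^{(u)}(\mathbf b)[V_{l_1},\dots,V_{l_u}].
\]
Indeed, both sides are symmetric, are affine in each $V_l$, and agree when all the $V_l$ are equal. The terms are orthogonal under $\Eb_*$.

For $1\le u<2D$, consider the complex polydisc of radius $\varrho=u/(40D)$ about $\mathbf b$. There $|b_1/b_0-z|\le4\varrho\le1/5$, and \eqref{majority} gives $|\Pi(b_0)|\le(1+2\varrho)^{2D}\le e^u$. By \eqref{kernel}, $|P_s|\le C^u(1+m|z|)^{-4}$ on this polydisc. Cauchy's inequalities now bound every derivative of order $u$ at $\mathbf b$ by $(CD)^u(1+m|z|)^{-4}$. Since $\binom ku^{-1}\le e^uu!/k^u$,
\[
\Eb_*(Q_s^*)^2\le C(1+m|z|)^{-8}\sum_{u\ge0}\frac{(CD^2/k)^u}{u!}=C(1+m|z|)^{-8}e^{CD^2/k}.
\]
Finally, $D^2/k\le Cm\log(1+m/k)$ because $m\le k$.\hfill$\square$

\medskip
The next lemma shows that one independent noise vector turns a whole family of sign-symmetric laws into mixtures of i.i.d.\ symmetric laws. Call $\omega$ \emph{$R$-admissible} if it is holomorphic and bounded by $4$ on $\{v\in\mathbb C^k:\max_l|v_l|<R\}$, is real at real points, is invariant under permutations and sign changes of the coordinates, and satisfies $\omega(0)=1$.

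\begin{lemma}\label{mixture}
For every $k\ge1$ and $R>0$ there are a density $q$ on $\R^k$, with $q\ft$ supported in $(-R,R)^k$, and a countable set of symmetric laws $\nu$ with $\int|u|^\kappa d\nu\le C(k^2/R)^\kappa$, such that the following holds. For every $R$-admissible $\omega$, the product $\omega q\ft$ is the characteristic function of a probability mixture $\sum_\nu\tau_\omega(\nu)\nu^{\otimes k}$ over this set. The weights are measurable functions of the Taylor coefficients of $\omega$.
\end{lemma}

\subsection*{Proof of Lemma \ref{mixture}}
By scaling, it suffices to treat $R=C_0k^2$ for one large constant $C_0$.

Let $\chi\ne0$ be a real even Schwartz function with $\chi\ft$ supported in $[-1/2,1/2]$. Let $\gamma$ be the density proportional to $\chi^2*(1+|\cdot|)^{-\kappa-2}$. Then $\gamma(u)\asymp(1+|u|)^{-\kappa-2}$, and $\gamma\ft$ is supported in $[-1,1]$. Let $\mathcal N$ be the convex set of even densities $\nu\le2\gamma$ with $\nu\ft$ supported in $[-1,1]$. Their moments of order $\kappa$ are at most $C$.

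On functions whose Fourier transform is supported in $[-1,1]$, the second derivative is convolution with a fixed Schwartz function. So there is a constant $C_1\ge1$ with $|\nu^{(2d)}|\le2C_1^d\gamma$ for all $\nu\in\mathcal N$. For $d\ge1$ this derivative has integral zero, and therefore
\begin{equation}\label{deriv}
(-1)^d\nu^{(2d)}=2C_1^d\{(\mu-\nu)-(\gamma-\nu)\}\quad\text{for some }\mu\in\mathcal N .
\end{equation}

Let $\mathrm{Sym}$ denote averaging over permutations of the $k$ coordinates. For $\mu_1,\dots,\mu_s\in\mathcal N$ with $1\le s\le k$,
\begin{equation}\label{polar}
\mathrm{Sym}\Big\{\bigotimes_{l\le s}(\mu_l-\nu)\otimes\nu^{\otimes(k-s)}\Big\}
=\frac{(k-s)!}{k!}\,\partial_{y_1}\cdots\partial_{y_s}\Big\{\nu+\sum_{l\le s}y_l(\mu_l-\nu)\Big\}^{\otimes k}\Big|_{y=0}.
\end{equation}
For $y\in[0,1/s]^s$, the density in braces on the right lies in $\mathcal N$. Markov's inequality states that $|P'(0)|\le2k^2s\max_{[0,1/s]}|P|$ for polynomials of degree at most $k$. By finite-dimensional duality, $P\mapsto P'(0)$ is then a finite combination of evaluations on $[0,1/s]$, with coefficients of absolute sum at most $2k^2s$. Apply this in each variable. It writes \eqref{polar} as a finite combination of powers $\mu^{\otimes k}$, $\mu\in\mathcal N$, with coefficients of absolute sum at most $(2k^2s)^s/s!\le(2ek^2)^s$.

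Together with \eqref{deriv}, this gives for every nonzero $\mathbf d\in\mathbb N^k$ a finite expansion
\[
\mathrm{Sym}\bigotimes_{l\le k}(-1)^{d_l}\nu^{(2d_l)}=\sum_{\mu\in\mathcal N}c_{\mathbf d}(\nu,\mu)\mu^{\otimes k},\qquad
\sum_\mu|c_{\mathbf d}(\nu,\mu)|\le(8eC_1k^2)^{|\mathbf d|}.
\]
Define $\Lambda(\nu,\mu)=4\sum_{\mathbf d\ne0}R^{-2|\mathbf d|}|c_{\mathbf d}(\nu,\mu)|$. At most $k^u$ multi-indices have length $u$, so for large $C_0$
\[
\sum_\mu\Lambda(\nu,\mu)\le4\sum_{u\ge1}(8eC_1k^3/R^2)^u\le1/2 .
\]
Let $\tau$ be the probability measure proportional to $\sum_{u\ge0}\delta_\gamma\Lambda^u$. It has countable support and satisfies $\tau\Lambda\le\tau$. Put $q=\sum_\nu\tau(\nu)\nu^{\otimes k}$.

An admissible $\omega$ has the form $1+\sum_{\mathbf d\ne0}\omega_{\mathbf d}v^{2\mathbf d}$. Its coefficients are real and permutation invariant, and $|\omega_{\mathbf d}|\le4R^{-2|\mathbf d|}$. Hence $\omega q\ft$ is the Fourier transform of the absolutely convergent sum $\sum_\mu\tau_\omega(\mu)\mu^{\otimes k}$, where
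\[
\tau_\omega(\mu)=\tau(\mu)+\sum_\nu\tau(\nu)\sum_{\mathbf d\ne0}\omega_{\mathbf d}\,c_{\mathbf d}(\nu,\mu)\ \ge\ \tau(\mu)-(\tau\Lambda)(\mu)\ \ge\ 0 .
\]
Evaluation at $v=0$ shows that these weights sum to one.\hfill$\square$

\medskip
We shall use the following fact repeatedly. Suppose that a law of $(X,T,\nu,U)$ has been constructed, and that $|r|,|r'|\le1$ satisfy
\begin{equation}\label{null}
\Eb\{r(X,T)-r'(X,T)\mid X,W\}=0 .
\end{equation}
Draw $Y\in\{-1,1\}$ with conditional mean $r(X,T)$, or $r'(X,T)$, independently of $(\nu,U)$ given $(X,T)$. Then \ref{A2} holds. The law of $(X,W)$ and the function $\Eb(Y\mid X,W)$ are the same in both models, so the observations have the same law.

\begin{lemma}\label{hidden}
There is a constant $c_2\in(0,1/8]$ with the following property. Let $h=c_2/N$ and $\Delta(t)=\cos\{\pi(t-t_0)/h\}$. For every $k$ there is a law of $(T,\nu,U)$ satisfying \ref{A1} and \ref{B2} under which $\Eb\{\Delta(T)\mid W\}=0$. The density of $T$ is supported in $[0,1]$, is at most $8/7$, and equals $8/7$ on $[1/8,7/8]$.
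\end{lemma}

\subsection*{Proof of Lemma \ref{hidden}}
Let $T_*$ be uniform on $[0,7/8]$, and let $I_\epsilon$, $\epsilon\in\{-1,1\}^k$, be fair $0$--$1$ variables, all independent. Put
\[
T=T_*+h\sum_\epsilon I_\epsilon,\qquad A=-h\sum_\epsilon I_\epsilon\,\epsilon\in\R^k .
\]
The density of $T$ is as stated. The vector $T\one+A=T_*\one+h\sum_\epsilon I_\epsilon(\one-\epsilon)$ does not involve $I_\one$, whereas switching $I_\one$ changes the sign of $\Delta(T)$. With $\omega_t(v)=\Eb(e^{iv\cdot A}\mid T=t)$, it follows that
\begin{equation}\label{cancel}
\Eb\{\Delta(T)\,e^{iT\one\cdot v}\omega_T(v)\}=0,\qquad v\in\R^k .
\end{equation}

Given $T_*$ and $\sum_\epsilon I_\epsilon$, the set $\{\epsilon:I_\epsilon=1\}$ is uniform among sets of its size. Sign changes and permutations of coordinates permute $\{-1,1\}^k$, so they leave $\omega_t$ invariant.

Under the same conditioning, $A_1/h$ is a sum of at most $N$ draws without replacement from a balanced population of signs. The expectation of a convex function of such a sum is at most its value for draws with replacement \cite[Theorem 4]{H63}. Thus $\Eb(e^{\lambda A_1}\mid T)\le e^{\lambda^2h^2N/2}$. Let $R=1/(kh\sqrt N)$. For $\max_l|v_l|<R$, H\"older's inequality gives
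\[
|\omega_t(v)|\le\Eb(e^{kR|A_1|}\mid T=t)\le2e^{1/2}<4 .
\]
So every $\omega_t$ is $R$-admissible.

Given $T=t$, draw $\nu$ from $\tau_{\omega_t}$, and then $U$ from $\nu^{\otimes k}$. The moments of order $\kappa$ are at most $C(c_2k^32^{-k/2})^\kappa$, which is below $M$ for all $k$ if $c_2$ is small. Finally, $\Eb\{\Delta(T)e^{iv\cdot W}\}$ equals $q\ft(v)$ times the left side of \eqref{cancel}, so it vanishes for every $v$.\hfill$\square$

\subsection*{Proof of Theorem \ref{ident}}
Use \eqref{block} with $g=k$ and $t_0=0$. As $\eta\to0$, we have $w\to1$ and $z\to T/4$, and both stay bounded. By dominated convergence,
\[
\Eb\{\psi(X,Y)B_d\}=\Eb\{\psi(X,Y)wz^d\}\longrightarrow4^{-d}\,\Eb\{\psi(X,Y)T^d\},\qquad d<N .
\]
This proves the first assertion. Taking $\psi$ to be $Y$ times a bounded function of $X$ shows that 1 implies 2.

Conversely, assume \eqref{orth} and put $\Delta=r-r'$. We define the errors conditionally on $X=x$. If $\Delta(x,\cdot)f(x,\cdot)=0$ almost everywhere, take $\nu=\delta_0$. Otherwise consider the differential equation of order $N$
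\begin{equation}\label{ode}
\prod_{\epsilon\in\{-1,1\}^k}(\partial_t-i\epsilon\cdot v)\,y=0 .
\end{equation}
Its coefficients are polynomials in $v$ that are invariant under sign changes and permutations. Pairing $\epsilon$ with $-\epsilon$ shows that they are real for real $v$. For $d<N$, let $y_d(t,v)$ be the solution with $\partial_t^sy_d(0,v)=\delta_{sd}$ for $s<N$. It is entire, has the same invariance and reality properties, and satisfies $y_d(t,0)=t^d/d!$. For $0\le d,s<N$ put
\[
\Gamma_{ds}(v)=\int\Delta^2(x,t)\,t^sy_d(t,v)f(x,t)\,dt,\qquad b_d(v)=\int\Delta(x,t)\,y_d(t,v)f(x,t)\,dt .
\]
Up to a scaling of its rows, $\Gamma(0)$ is a positive definite Gram matrix. Also $b(0)=0$ by \eqref{orth}. Hence $\theta(v)=\Gamma(v)^{-1}b(v)$ is holomorphic near $0$ and vanishes at $0$.

Let $R(x)$ be the largest of $1,1/2,1/3,\dots$ such that $\Gamma$ is invertible and $\sum_s|\theta_s|\le1$ on the closed polydisc of that radius. It is measurable in $x$. The function
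\[
\omega_{x,t}(v)=1-\Delta(x,t)\sum_{s<N}\theta_s(v)t^s
\]
is $R(x)$-admissible. By the definition of $\theta$, we have $\int\Delta\,\omega_{x,t}(v)\,y_d(t,v)f\,dt=0$ for every $d<N$. Since $e^{it\one\cdot v}$ solves \eqref{ode}, it is a linear combination of the $y_d(\cdot,v)$.

Given $(X,T)=(x,t)$, draw $\nu$ from the mixture that Lemma~\ref{mixture} assigns to $\omega_{x,t}$ with $R=R(x)$. The density $q$ depends on $x$ but not on $t$. Therefore
\[
\int\Delta\,\Eb(e^{iv\cdot W}\mid X=x,T=t)f\,dt=q\ft(v)\int\Delta\,\omega_{x,t}(v)\,e^{it\one\cdot v}f\,dt=0
\]
for all $v\in\R^k$. This is \eqref{null}.\hfill$\square$

\subsection*{Proof of Theorem \ref{rate}}
\emph{Upper bound with unknown laws.} The clipped estimator has bounded risk, so we may assume that $m$ is large. Let $S=\Eb\widehat S$ and $v=\Eb\widehat v$. Suppose that the smallest eigenvalue of $S$ is at least $\lambda>0$, and let $\theta$ be any vector with $\theta_{(0,0)}=r(x_0,t_0)$. On the event $\|\widehat S-S\|\le\lambda/2$, the error is at most $2\lambda^{-1}|\widehat v-\widehat S\theta|$. Elsewhere it is at most $2M$. Chebyshev's inequality gives
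\begin{equation}\label{perturb}
\Eb|\widehat r_n-r(x_0,t_0)|^2\le\frac C{\lambda^2}\Big\{|v-S\theta|^2+\Eb|\widehat v-v|^2+(1+|\theta|^2)\,\Eb\|\widehat S-S\|^2\Big\}.
\end{equation}

Let $V=(\xi^{\alpha_1}(mz)^{\alpha_2})_\alpha$ and $\Omega=m^2\,1_{\{|\xi|\le1\}}\Pi(w)L_m(z)\ge0$. By Lemma~\ref{variance} and \ref{A2}, $S$ and $v$ are the averages over subjects of $\Eb(\Omega VV^\top)$ and $\Eb\{\Omega V\,r(X,T)\}$. We have $\Pi(w)\ge1/2$, $1/4\le dz/dt\le1$, and $L_m(z)\ge(2/\pi)^{2p+4}$ for $|mz|\le1$. With \ref{B1}, this gives $\lambda\ge c$.

The derivatives of $t=t_0+\eta^{-1}\arctan(4\eta z)$ with respect to $z$ are bounded uniformly in $\eta\le1$. So $r$, as a function of $(x,z)$, is $\beta$-H\"older with constant $C$. Its Taylor polynomial provides $\theta$ with $|\theta|\le C$ and
\[
|r-\theta^\top V|\le Cm^{-\beta}(1+m|z|)^\beta\qquad\text{for }|\xi|\le1 .
\]
Then \eqref{kernel} gives
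\[
|v-S\theta|\le Cm^{-\beta}\int_\R(1+|y|)^{\beta-p-4}dy\le Cm^{-\beta}.
\]
By Lemma~\ref{variance}, \ref{A2} and \ref{B1}, every entry of $\widehat S$ and $\widehat v$ has variance at most $Cm^2(1+m/k)^{Cm}/n$. For small $c_1$ we have $D<2^k$ and $(1+m/k)^{Cm}\le(1+a/k)^a$. By \eqref{an}, the variances are then at most $Cm^2a^{-2\beta-2}\le Cm^{-2\beta}$. Thus \eqref{perturb} bounds the risk by $Cm^{-2\beta}$.

\medskip\noindent\emph{Upper bound with known laws.} Take the largest odd $m\le c_1a$. If $D<2^k$, the preceding argument applies. Otherwise choose $g$ with $D<2^g\le2D$, set $K=G=1$, and replace $Z_s$ by $e^{is\eta(W_1-t_0)}/\nu\ft(s\eta)$. This is bounded by $2$, by Lemma~\ref{weights}, and \eqref{block} holds with the product over $l$ removed from $w$. As in \eqref{crude}, $|Q^*_s|\le(CD)^D$. Since $k\le\log_2D$, we have $CD\le(1+D/k)^C$. So the conclusions of Lemma~\ref{variance} hold, and the risk is again at most $Cm^{-2\beta}$.

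\medskip\noindent\emph{The lower bound $4^{-\beta k}$.} Take the law of Lemma~\ref{hidden}, with $X$ uniform on $[0,1]$ and independent of it. For small $c$, the functions $\pm ch^\beta\Delta(t)$ satisfy \ref{B3} and \eqref{null}. They give the same law of the observations, so $\mathcal R_{n,k}(\mathcal F)\ge c^2h^{2\beta}\asymp4^{-\beta k}$.

\medskip\noindent\emph{The lower bound $a^{-2\beta}$.} Since $\mathcal R_{n,k}\ge\mathcal R^*_{n,k}$, it suffices to treat known laws. Let $(X,T)$ be uniform on $[0,1]^2$, let $Y=\pm1$, and let $\nu_j=\mathcal N(0,\sigma^2)$ for a constant $\sigma$ satisfying \ref{B2}. Fix a smooth $\phi$ supported in $(-1/2,1/2)$ with $0\le\phi\le\phi(0)=1$. For $h=c_3/a$ and an even integer $H$, put
\[
\Delta(t)=\binom H{H/2}^{-1}\sum_{u=0}^H(-1)^{u-H/2}\binom Hu\,\phi\Big(\frac{t-t_0}h-u+\frac H2\Big).
\]
The bumps have disjoint supports, so $|\Delta|\le\Delta(t_0)=1$. The function is supported in an interval of length $\ell=(H+1)h$ centred at $t_0$. Being an $H$th difference, it is orthogonal to all polynomials of degree below $H$. We shall have $H\le4a$, so the interval lies in $[0,1]$ for small $c_3$.

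We compare $r_0=0$ with $r_1=ch^\beta\phi\{(x-x_0)/h\}\Delta(t)$, which satisfies \ref{B3} for small $c\le1$. The divergence for one subject is $\chi^2=\Eb\{\Eb(r_1\mid X,W)^2\}$. If $n\chi^2\le e$, the two $n$-sample laws have bounded $\chi^2$ divergence. The minimax risk is then at least a constant times the squared separation $r_1(x_0,t_0)^2\asymp a^{-2\beta}$ \cite[Theorem 2.2]{Ts09}.

If $a<\sqrt k$, take $H=0$. Then $\chi^2\le h^{2\beta+2}$ and $n\le ea^{2\beta+2}$, as required.

If $a\ge\sqrt k$, put $b=a\min(1,a/k)\ge1$ and $H=2\lceil b\rceil\le4b$. The mean of the replicates is sufficient for $T$. Let $\varphi$ be the $\mathcal N(0,\sigma^2/k)$ density, and let $y=k\ell^2/(4\sigma^2)$. Restricting $T$ to the interval above shows that the density of the mean is at least $\ell e^{-y/2}\varphi(\cdot-t_0)$. Moreover $\int\varphi(u-s)\varphi(u-s')/\varphi(u)\,du=e^{kss'/\sigma^2}$. Expanding this exponential and using the vanishing moments gives, provided $y\le H$,
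\[
\chi^2\le h^{2\beta+1}\ell\,e^{y/2}\sum_{u\ge H}\frac{y^u}{u!}\le h^{2\beta+2}(H+1)\Big(\frac{e^2y}H\Big)^H .
\]
Now $y/H\le Hh^2k/\sigma^2\le4c_3^2\sigma^{-2}\min(1,k/a)$. For small $c_3$ we therefore have $y\le H$ and
\[
(e^2y/H)^H\le2^{-H}\{e\max(1,a/k)\}^{-b}\le2^{-H}(1+a/k)^{-a}.
\]
By \eqref{an}, $n\chi^2\le1$.\hfill$\square$

\subsection*{Proof of Theorem \ref{entire}}
\emph{Upper bound.} We may assume that $L$ is large. Let $g\le k$ be the largest integer for which $d=2^{g-1}-1$ satisfies $d^{5d}\le n$. Then $d\log d\ge cL$. Use a single block of size $g$, with $\eta=c_02^{-g}$. For $|\alpha|,|\alpha'|\le d$, replace \eqref{estim} by
\[
\widehat S_{\alpha\alpha'}=\frac1n\sum_j(X_j-x_0)^{\alpha_1+\alpha_1'}B_{\alpha_2+\alpha_2'}(W_j),\qquad
\widehat v_\alpha=\frac1n\sum_jY_j(X_j-x_0)^{\alpha_1}B_{\alpha_2}(W_j).
\]
Their means are the normal equations, with weight $w\ge1/2$, for a polynomial in $(x-x_0,z)$. The coefficients of a polynomial of degree $d$ are at most $C^d$ times its $L_2$ norm on a fixed square. Hence $\lambda\ge C^{-d}$ in \eqref{perturb}. By Lemma~\ref{weights}, the variances are at most $(Cd)^{4d}/n$.

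On the complex polydisc $|x-x_0|,|z|\le d^{1/\rho}$ we have $|4\eta z|\le1/2$, and so $|t-t_0|\le8|z|$. There, by \ref{B4}, $r$ is holomorphic in $(x,z)$ and bounded by $e^{Cd}$. Its Taylor polynomial of degree $d$ has coefficient vector $|\theta|\le C^d$, and error at most $C^dd^{-d/\rho}$ on the support of $f$. Thus \eqref{perturb} bounds the risk by
\[
C^d(d^{-2d/\rho}+d^{4d}/n)\le e^{-cd\log d}\le e^{-cL}.
\]

\medskip\noindent\emph{Lower bound.} The constant regression functions $0$ and $n^{-1/2}$, with a binary response, give the bound $c/n$. It remains to prove the bound $e^{-Ck2^k}$. For this we replace the cosine of Lemma~\ref{hidden} by a polynomial with the same zeros in $[0,1]$. With $h=c_2/N$, write
\[
\Delta(t)=\prod_{u\ge1}\Big\{1-\frac{(t-t_0)^2}{h^2(u-1/2)^2}\Big\}=P(t)F(t),
\]
where $P$ collects the factors with $u\le\lceil4/h\rceil$. For complex $|t-t_0|\le2$,
\[
|\log F(t)|\le8h^{-2}\sum_{u>\lceil4/h\rceil}(u-1/2)^{-2}\le2/h .
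\]
By Cauchy's inequalities, a Taylor polynomial $\widetilde F$ of $F$ at $t_0$, of degree at most $CN$, satisfies $|\widetilde F/F-1|\le1/10$ on $[0,1]$. The polynomial $\widetilde\Delta=P\widetilde F$ has degree $d\le CN$, is bounded by $2$ on $[0,1]$, and equals $1$ at $t_0$.

In Lemma~\ref{hidden}, multiply the density of $T$ by $F/\widetilde F$ and renormalize, keeping the law of $(\nu,U)$ given $T$. Take $X$ uniform and independent as before. The new density is at most $2$, and at least $1/2$ on $[1/4,3/4]$, so \ref{B1} holds. Since $\widetilde\Delta F/\widetilde F=\Delta$, we have $\Eb\{\widetilde\Delta(T)\mid W\}=0$ under the new law.

The coefficients of $\widetilde\Delta$ are at most $C^d$, so
\[
|\widetilde\Delta(t)|\le\{C(1+|t|)\}^d\le(Cd)^de^{|t|},\qquad t\in\mathbb C .
\]
Hence the functions $\pm(Cd)^{-d}\widetilde\Delta$ satisfy \ref{B4} and \eqref{null} for large $C$. The risk is therefore at least $(Cd)^{-2d}\ge e^{-Ck2^k}$.\hfill$\square$

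\end{document}
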